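\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\SNR}{{\sf SNR}}
\newcommand{\INR}{{\sf INR}}
\newcommand{\CNR}{{\sf CNR}}
\newcommand{\Cs}{C_{\sf sum}}
\newcommand{\Cb}{\overline{C_{\sf sum}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Symmetric Interference Channels with Half-Duplex Source Cooperation: A Short Proof of the Approximate Sum Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-user Gaussian interference channel with in-band, half-duplex source cooperation is revisited. For bidirectional cooperation and symmetric channel gains, Wu, Prabhakaran, Viswanath and Wang showed that the sum capacity is at most 17 bits below, and at most 7 bits above, an explicit expression.

We give a short, self-contained proof of this theorem, with the constants improved to 8 and 6. One coding scheme, described by six linear constraints on three rates, serves all link strengths and phases. It needs neither pre-shared public messages nor a deterministic model. The converse allows adaptive scheduling and is evaluated with independent unit-power Gaussian inputs only.
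\end{abstract}

\section{Introduction}

A wireless transmission reaches more nodes than the one it is meant for. At another destination it is interference, but at another source it is information that can be used to cooperate. Wu, Prabhakaran, Viswanath and Wang~\cite{WPVW} asked how much two interfering sources gain in this way when they have no separate band and cannot listen while they transmit. Their main theorem \cite[Theorem~3.1]{WPVW} determines the sum capacity within a constant when each source can hear the other and the channel gains are symmetric. In this paper we give a simpler proof of that theorem. Their separate result on the cognitive channel, in which only one source can listen, is not considered here.

Without cooperation, the scheme of Han and Kobayashi~\cite{HK} is optimal within one bit per user~\cite{ETW}. Constant gap results are also known for full-duplex source cooperation~\cite{PV} and for sources that confer over orthogonal links~\cite{WT}. Bounds for the half-duplex model appeared in~\cite{PR}, and the sum capacity with one half-duplex listening source is approximated in~\cite{CTKS}. For the bidirectional half-duplex theorem, the proof in~\cite{WPVW} is the only one we know.

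The difficult half of that proof is achievability. It builds a virtual channel with four kinds of messages and fifteen rate constraints per destination, and solves a linear deterministic model by Fourier--Motzkin elimination. It then transfers the solution to the Gaussian channel in five parameter regions, which split into eleven cases, with powers chosen according to the case. The converse quotes sum-rate bounds from~\cite{Tun}, proves a further one for a general class of channels, and evaluates them over input powers and correlations. Our proof avoids most of this work through three observations.
\begin{itemize}
\item {\em One signal design is enough.} Zero-forcing loses at most a constant multiple of $\min(\SNR,\INR)$ in received power, and each public signal is at least that strong. Hence all the joint decoding constraints follow from a single one. This holds for weak and for strong interference, and also for a singular channel matrix.
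\item {\em Pre-shared public messages can be dropped.} A source never needs to reveal its own data in advance to the other destination. Only three rates then remain to be chosen, and they can be written down directly.
\item {\em The converse needs no optimization.} Given everything the sources have heard from each other, their messages are still independent, so the argument of~\cite{ETW} applies as it stands. One comparison with white Gaussian inputs then evaluates all the bounds.
\end{itemize}

The ingredients come from earlier work. Our scheme is a reduced form of the one in~\cite{WPVW}. It uses public and private messages~\cite{HK}, private signals at the noise level~\cite{ETW}, zero-forced cooperative messages~\cite{PV,WT,WPVW}, and decode-and-forward relaying~\cite{CEG}. Lemma~\ref{lem:bc} is a special case of uplink--downlink duality~\cite{JVG}. The four outer bounds are those used in~\cite{WPVW}: two cut-set bounds, a bound of Tuninetti~\cite{Tun}, and a bound in the style of~\cite{ETW,PV}. Conditioning on the exchange between the sources goes back to Willems~\cite{Wil} and is used for conferencing links in~\cite{WT}. Treating the schedule as a channel input follows Kramer~\cite{Kra}, and Lemma~\ref{lem:white} uses the linear estimation argument of~\cite{Tho}. We prove what we need from these works. Apart from elementary information inequalities, the only result we quote is the coding theorem for the Gaussian multiple access channel.

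Section~\ref{sec:problem} describes the channel and Section~\ref{sec:result} states the theorem. Section~\ref{sec:ach} gives the coding scheme. Section~\ref{sec:sym} states the inner and outer bounds, which are proved in the two appendices.

\section{Problem Statement}\label{sec:problem}

Sources 1 and 2 hold independent, uniformly distributed messages $M_1$ and $M_2$, of rates $R_1$ and $R_2$, for destinations 3 and 4. In slot $t=1,\dots,n$, source $i$ chooses $(X_{it},S_{it})\in\mathbb{C}\times\{0,1\}$ as a function of $(M_i,Y_i^{t-1})$. It transmits if $S_{it}=1$. It listens if $S_{it}=0$, and then $X_{it}=0$. The outputs are
\begin{align*}
Y_{1t}&=(1-S_{1t})(h_{21}X_{2t}+Z_{1t}), & Y_{3t}&=h_{13}X_{1t}+h_{23}X_{2t}+Z_{3t},\\
Y_{2t}&=(1-S_{2t})(h_{12}X_{1t}+Z_{2t}), & Y_{4t}&=h_{14}X_{1t}+h_{24}X_{2t}+Z_{4t}.
\end{align*}
The noise samples are independent $\mathcal{CN}(0,1)$ variables, and each source obeys $\sum_t\E|X_{it}|^2\le n$. We write $M=(M_1,M_2)$, $X_t=(X_{1t},X_{2t})$ and $S_t=(S_{1t},S_{2t})$. The values $S_t=(1,1),(1,0),(0,1)$ are called modes A, B and C. When $S_t=(0,0)$ the channel is idle.

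The gains are symmetric in magnitude:
\[
|h_{13}|^2=|h_{24}|^2=x,\qquad |h_{14}|^2=|h_{23}|^2=y,\qquad |h_{12}|^2=|h_{21}|^2=z.
\]
Thus $x,y,z$ are the $\SNR,\INR,\CNR$ of~\cite{WPVW}. The phases $\theta_{ij}$ of the $h_{ij}$ are arbitrary. With $\theta=\theta_{13}+\theta_{24}-\theta_{14}-\theta_{23}$, put
\[
\Delta=|h_{13}h_{24}-h_{14}h_{23}|^2=x^2+y^2-2xy\cos\theta,\qquad p=\frac{x}{1+y}.
\]

The sum capacity $\Cs$ is the supremum of $R_1+R_2$ over sequences of codes in which destination $i+2$ recovers $M_i$ from $Y_{i+2}^n$, $i=1,2$, with error probability tending to zero. A schedule is {\em fixed} if $S^n$ is deterministic. Logarithms are to base 2.

\section{Results}\label{sec:result}

\begin{thm}\label{thm:main}
Define $u_k(\lambda)=\lambda a_k+(1-\lambda)b_k$ and $\Cb=\max_{0\le\lambda\le1}\min_{1\le k\le4}u_k(\lambda)$, where
\begin{align*}
a_1&=2\log(1+x), & b_1&=\log(1+x+z),\\
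a_2&=\log(1+2x+2y)+\log(1+p), & b_2&=\tfrac12\log(1+x)+\tfrac12 b_3,\\
a_3&=2\log\max\Big\{1+y+\frac{2x+y}{1+y},\,1+2y\Big\}, & b_3&=\log(1+x+y+z),\\
a_4&=\log(1+4x+4y+\Delta), & b_4&=\log(1+x+y).
\end{align*}
Then, for all $x,y,z\ge0$ and all phases, the symmetric channel of Section~\ref{sec:problem} satisfies
\[
\Cb-8\le\Cs\le\Cb+6.
\]
The lower bound is attained with a fixed schedule.
\end{thm}

The parameter $\lambda$ is the fraction of time spent in mode A. The substitution $\lambda=\delta/(2+\delta)$, $0\le\delta\le\infty$, gives exactly the functions $u_1,\dots,u_4$ of~\cite[Theorem~3.1]{WPVW}. Theorem~\ref{thm:main} therefore contains the statement $\Cb-17\le\Cs\le\Cb+7$ made there, whether the schedule is fixed or adaptive.

\section{Achievability}\label{sec:ach}

If $x=y=0$, then $\Cb=0$ and there is nothing to achieve. So assume $x+y>0$ and define
\[
\mu=\min(x,y),\qquad m=\frac{x+y}{4},\qquad g=\frac{\Delta}{4(x+y)}.
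\]
Since $m-g=\frac{xy}{x+y}\cdot\frac{1+\cos\theta}{2}$, we have
\begin{equation}\label{eq:key}
g\le m\le g+\mu .
\end{equation}
This inequality takes the place of the division into interference regimes.

Time is divided into frames. A frame spends a fraction $\tau=(1-\lambda)/2$ in each of modes B and C, and a fraction $\lambda$ in mode A. Rates are counted per slot of the whole frame. Each user splits its data into five parts:
\begin{itemize}
\item a {\em direct} part of rate $\tau\log(1+x/3)$, sent while the other source listens;
\item a {\em private} part of rate $\lambda\log(1+p/4)$, sent in mode A;
\item a {\em public} part of rate $w$, sent in mode A and decoded by both destinations;
\item a {\em cooperative} part of rate $v$, given to the other source and then sent jointly in mode A;
\item a {\em relayed} part of rate $r$, given to the other source, which forwards it when it transmits alone.
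\end{itemize}
The constraints on $w,v,r$ will be expressed through the functions
\[
\alpha(s)=\lambda\log\Big(1+\frac{s}{4+p}\Big),\qquad \beta(s)=\tau\log\Big(1+\frac{s}{3+x}\Big),\qquad s\ge0.
\]

All codebooks are independent and have i.i.d.\ complex Gaussian entries. We use the Gaussian multiple access coding theorem in its random coding form~\cite[Ch.~15]{CT}. It says that codewords received with powers $P_j$, in independent white Gaussian noise of power at most $N$, are decoded with vanishing average error probability if their rates $\rho_j$ per symbol satisfy
\begin{equation}\label{eq:mac}
\sum_{j\in\mathcal J}\rho_j<\log\Big(1+\frac1N\sum_{j\in\mathcal J}P_j\Big)\quad\text{for every nonempty set }\mathcal J.
\end{equation}
Averaged over its codebook, a codeword that is not being decoded is noise of this kind. We write rate constraints with $\le$, since positive rates can be reduced slightly and codewords of rate zero are known in advance.

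\subsection{Interference Channel with Shared Messages}

\begin{lem}\label{lem:A}
Suppose that both sources know both cooperative parts. Then the private, public and cooperative parts can be delivered in mode A, with power at most $3/4$ at each source, if
\begin{equation}\label{eq:A}
w\le\alpha(\mu),\qquad v\le\alpha(g),\qquad 2w+v\le\alpha(m).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $U_i,W_i,V_i$ be unit-power codewords for the private, public and cooperative parts of user $i$. The sources send
\begin{align*}
\sqrt3X_1&=W_1+\frac{U_1}{\sqrt{1+y}}+\frac{h_{24}V_1-h_{23}V_2}{2\sqrt{x+y}},\\
\sqrt3X_2&=W_2+\frac{U_2}{\sqrt{1+y}}+\frac{h_{13}V_2-h_{14}V_1}{2\sqrt{x+y}}.
\end{align*}
Each has power at most $(1+1+\frac14)/3=3/4$. At destination 3 the codeword $V_2$ cancels:
\[
\sqrt3Y_3=h_{13}W_1+h_{23}W_2+\frac{h_{13}h_{24}-h_{14}h_{23}}{2\sqrt{x+y}}V_1+\frac{h_{13}U_1}{\sqrt{1+y}}+\Big(\frac{h_{23}U_2}{\sqrt{1+y}}+\sqrt3Z_3\Big).
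\]
The first four terms have powers $x,y,g,p$, and the last has power at most 4.

The destination first decodes $(W_1,W_2,V_1)$ in noise of power at most $4+p$. For a single codeword, \eqref{eq:mac} follows from the first two constraints in~\eqref{eq:A}. Any two or three of these codewords have total rate at most $2w+v$. Their total power is at least $\min(x+y,\,g+\mu)\ge m$ by~\eqref{eq:key}, so the third constraint covers them all. The destination subtracts these codewords and then decodes $U_1$ in noise of power at most 4. Destination 4 is symmetric.
\end{IEEEproof}

\subsection{Achievability for the Half-Duplex Channel}

Modes B and C are broadcast channels with three receivers.

\begin{lem}\label{lem:bc}
Consider a Gaussian broadcast channel with unit input power, unit noise powers and power gains $\gamma_1,\gamma_2,\gamma_3$. Nonnegative rates $\rho_1,\rho_2,\rho_3$ are achievable if $\sum_{j\in\mathcal J}\rho_j\le\log(1+\frac13\sum_{j\in\mathcal J}\gamma_j)$ for every $\mathcal J\subseteq\{1,2,3\}$.
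\end{lem}
\begin{IEEEproof}
Discard receivers with zero gain, whose rates are zero, and order the others as $\gamma_1\le\dots\le\gamma_\ell$. Define $P_1\ge\dots\ge P_{\ell+1}=0$ by
\[
1+\gamma_jP_j=2^{\rho_j}(1+\gamma_jP_{j+1}),
\]
and superpose codewords of powers $P_j-P_{j+1}$. Once layers $1,\dots,j-1$ are removed, any receiver with gain at least $\gamma_j$ can decode layer $j$. It remains to check that $P_1\le1$.

Put $E_j=2^{\rho_1+\dots+\rho_j}$ and $E_0=1$. The recursion reads $E_{j-1}P_j-E_jP_{j+1}=(E_j-E_{j-1})/\gamma_j$, so
\[
P_1=\sum_{j=1}^{\ell}\frac{E_j-E_{j-1}}{\gamma_j}.
\]
By the ordering of the gains, this sum is nondecreasing in each of $E_1,\dots,E_\ell$. Replacing $E_j$ by its upper bound $1+(\gamma_1+\dots+\gamma_j)/3$ gives $P_1\le\ell/3\le1$.
\end{IEEEproof}

\begin{thm}\label{thm:scheme}
Let $x+y>0$ and $0\le\lambda\le1$. Suppose that $w,v,r\ge0$ satisfy~\eqref{eq:A} and
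\begin{equation}\label{eq:B}
r\le\beta(y),\qquad r+v\le\beta(z),\qquad 2r+v\le\beta(y+z).
\end{equation}
Then a fixed schedule achieves the sum rate $2(D+w+v+r)$, where
\[
D=\lambda\log(1+p/4)+\tau\log(1+x/3).
\]
\end{thm}
\begin{IEEEproof}
In mode B, source 1 sends three messages. Destination 3 (gain $x$) gets the direct part. Source 2 (gain $z$) gets user 1's cooperative and relayed parts for the next frame, at rate $r+v$. Destination 4 (gain $y$) gets user 2's relayed part, which source 1 learned in the previous frame, at rate $r$.

The left sides in~\eqref{eq:B} are the rates to destination 4, to source 2, and to the two together. Moreover,
\[
\beta(s)\le\tau\log\Big(1+\frac s3\Big),\qquad \beta(s)+\tau\log\Big(1+\frac x3\Big)=\tau\log\Big(1+\frac{x+s}3\Big).
\]
These give the conditions of Lemma~\ref{lem:bc}, scaled by $\tau$, for the sets without and with destination 3, respectively. Mode C is symmetric. Both sources thus know both cooperative parts when mode A begins, and Lemma~\ref{lem:A} applies.

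Run $K$ frames, with dummy cooperative and relayed parts in the first. This loses at most a fraction $1/K$ of the rate. There are finitely many decoding steps, and the probability that a given step is the first to fail vanishes as the frames grow. The nominal average power is at most $3\lambda/4+\tau<1$. We enforce the power constraint by letting a source send zeros if it would otherwise exceed its energy budget. By the law of large numbers, this adds a vanishing error probability. Finally, fix good codebooks and let $K\to\infty$.
\end{IEEEproof}

\section{The Symmetric Case: Inner and Outer Bounds}\label{sec:sym}

The constraints~\eqref{eq:A} and~\eqref{eq:B} are coupled only through the cooperative rate $v$. Once $v$ is chosen, we make $w$ and $r$ as large as they can be. Appendix~\ref{app:inner} gives the choice of $v$ and proves the following.

\begin{thm}\label{thm:inner}
For the symmetric channel of Section~\ref{sec:problem}, $\Cs\ge\Cb-8$, even if only fixed schedules are allowed.
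\end{thm}

In the other direction, revealing the schedule costs at most 2 bits, and replacing the inputs by white Gaussian ones costs at most 4 bits. This is shown in Appendix~\ref{app:outer}.

\begin{thm}\label{thm:outer}
For the symmetric channel of Section~\ref{sec:problem}, $\Cs\le\Cb+6$, even if adaptive schedules are allowed.
\end{thm}

Theorem~\ref{thm:main} is the combination of these two statements.

\appendices

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}

As in Section~\ref{sec:ach}, assume $x+y>0$. Call a nonnegative triple $(w,v,r)$ {\em feasible} if it satisfies~\eqref{eq:A} and~\eqref{eq:B}. We aim at three targets, numbered after the $u_k$ that they approximate:
\[
F_1=\alpha(\mu)+\beta(z),\qquad F_2=\frac{\alpha(m)+\beta(y+z)}2,\qquad F_4=\frac{\alpha(m)+\alpha(g)}2+\beta(y).
\]
The first of them also accounts for $u_3$.

\begin{lem}\label{lem:alloc}
If $z\ge y$ or $2\alpha(\mu)\le\alpha(m)$, then some feasible triple has $w+v+r\ge\min(F_1,F_2,F_4)$.
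\end{lem}
\begin{IEEEproof}
The functions $\alpha$ and $\beta$ are nondecreasing and subadditive. With~\eqref{eq:key}, this gives
\begin{equation}\label{eq:sub}
\alpha(g)\le\alpha(m)\le\alpha(g)+\alpha(\mu),\qquad \beta(z)\le\beta(y+z)\le\beta(y)+\beta(z).
\end{equation}
Let $v$ be the point of $[0,\alpha(g)]$ nearest to $v_0=2\beta(z)-\beta(y+z)$, and set
\[
w=\min\Big\{\alpha(\mu),\frac{\alpha(m)-v}2\Big\},\qquad r=\min\Big\{\beta(y),\ \beta(z)-v,\ \frac{\beta(y+z)-v}2\Big\}.
\]
Since $v\le\alpha(m)$ and $v\le\max(v_0,0)\le\beta(z)$, these rates are nonnegative, and the triple is feasible. In the definition of $r$, the second entry minus the third is $(v_0-v)/2$. We now use~\eqref{eq:sub} to compute the total.
\begin{enumerate}
\item If $v_0>\alpha(g)$, then $v=\alpha(g)$ and $w=(\alpha(m)-v)/2$, and the second entry of $r$ can be dropped. The total is $\min(F_4,F_2)$.
\item If $0\le v_0\le\alpha(g)$, then $v=v_0$, and the last two entries of $r$ both equal $\beta(y+z)-\beta(z)\le\beta(y)$. Thus $r+v=\beta(z)$ and $2r+v=\beta(y+z)$. The total is $\min(F_1,F_2)$.
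\item If $v_0<0$, then $v=0$ and $\beta(z)<\beta(y)$, so $r=\beta(z)$. Also $z<y$, so the hypothesis gives $w=\alpha(\mu)$. The total is $F_1$.
\end{enumerate}
\end{IEEEproof}

\begin{lem}\label{lem:gap}
For every $\lambda\in[0,1]$,
\[
2(D+F_1)\ge\min(u_1,u_3)-6,\qquad 2(D+F_2)\ge u_2-7,\qquad 2(D+F_4)\ge u_4-8.
\]
\end{lem}
\begin{IEEEproof}
Combining logarithms gives $2(D+F_k)=\lambda a_k'+(1-\lambda)b_k'$, where
\begin{align*}
a_1'&=2\log\big(1+\tfrac{p+\mu}4\big), & b_1'&=\log\big(1+\tfrac{x+z}3\big),\\
a_2'&=\log\big(1+\tfrac{p+m}4\big)+\log\big(1+\tfrac p4\big), & b_2'&=\tfrac12\log\big(1+\tfrac x3\big)+\tfrac12\log\big(1+\tfrac{x+y+z}3\big),\\
a_4'&=\log\big(1+\tfrac{p+m}4\big)+\log\big(1+\tfrac{p+g}4\big), & b_4'&=\log\big(1+\tfrac{x+y}3\big).
\end{align*}
For $k=1,2,4$ we have $b_k\le b_k'+\log3$.

If $\mu=x$, then $a_1\le a_1'+4$. If $\mu=y$, then $a_3\le2\log(2+2y+2p)\le a_1'+6$ and $b_3\le\log(1+2x+z)\le b_1'+\log6$. This proves the first inequality.

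From $1+2x+2y=1+8m\le32(1+m/4)$ and $1+p\le4(1+p/4)$ we get $a_2\le a_2'+7$. Finally,
\[
1+4x+4y+\Delta=1+16m+16mg\le256(1+m/4)(1+g/4)
\]
gives $a_4\le a_4'+8$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:inner}]
Take a $\lambda$ that attains $\Cb$. If the hypothesis of Lemma~\ref{lem:alloc} holds, the two lemmas and Theorem~\ref{thm:scheme} give $\Cs\ge\Cb-8$.

Otherwise $z<y$ and $\alpha(m)<2\alpha(\mu)$, and cooperation is not needed. The first inequality gives $b_2\le\log(1+x+2y)\le a_2$, so $\Cb\le a_2$. The second remains true when we change $\lambda$ to 1, because $\alpha$ is proportional to $\lambda$. At $\lambda=1$ the triple $(\alpha(m)/2,0,0)$ is therefore feasible, and its total is $F_2$. Theorem~\ref{thm:scheme} and Lemma~\ref{lem:gap} give $\Cs\ge u_2(1)-7=a_2-7\ge\Cb-7$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

Fix a code of length $n$. Let $G_{1t}=h_{14}X_{1t}+Z_{4t}$ and $G_{2t}=h_{23}X_{2t}+Z_{3t}$ be the noisy interference signals. For the variables of a single slot, define
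\begin{align*}
J_1&=I(X;Y_2,Y_3|X_2)+I(X;Y_1,Y_4|X_1),\\
J_2&=I(X;Y_3)+I(X;Y_1,Y_4|X_1,Y_3),\\
J_3&=I(X;Y_1,Y_2)+I(X;Y_3|G_1,Y_1,Y_2)+I(X;Y_4|G_2,Y_1,Y_2),\\
J_4&=I(X;Y_3,Y_4).
\end{align*}
Write $J_k(t,s)$ for the value of $J_k$ in slot $t$ conditioned on the event $S_t=s$.

\begin{lem}\label{lem:letter}
For $k=1,2,3,4$,
\[
I(M_1;Y_3^n)+I(M_2;Y_4^n)\le2n+\sum_t\E J_k(t,S_t).
\]
\end{lem}
\begin{IEEEproof}
Let $A$ be a list of outputs in slot $t$, and let $B,Q$ be any variables such that the noise samples in $A$ are independent of $(M,Q,B,X_t,S_t)$. Then $A$ is independent of $(M,Q)$ given $(X_t,B,S_t)$, so
\begin{equation}\label{eq:dp}
I(M;A|Q,B,S_t)\le I(M,Q;A|B,S_t)\le I(X_t;A|B,S_t).
\end{equation}
For each bound we expand over time by the chain rule, bound the term for $S_t$ by its entropy, and apply~\eqref{eq:dp} to the rest.

{\em 1) The cut-set bounds $J_4$ and $J_1$.} As the messages are independent, the left side in the lemma is at most
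\[
I(M;S^n,Y_3^n,Y_4^n)\le\sum_t\big[2+I(X_t;Y_{3t},Y_{4t}|S_t)\big],
\]
which is the claim for $J_4$. Since $(M_2,Y_2^{t-1})$ determines $(X_{2t},S_{2t})$, we also have
\[
I(M_1;Y_3^n)\le I(M_1;S^n,Y_2^n,Y_3^n|M_2)\le\sum_t\big[1+I(X_t;Y_{2t},Y_{3t}|X_{2t},S_t)\big].
\]
Adding the same bound for user 2 gives the claim for $J_1$.

{\em 2) The bound $J_2$.} Let $Q_t=(M_1,S^{t-1},Y_1^{t-1},Y_3^{t-1},Y_4^{t-1})$, which determines $X_{1t}$. Then
\begin{align*}
I(M_1;Y_3^n)&\le I(M_1;S^n,Y_3^n)\le\sum_tI(Q_t;S_t,Y_{3t}),\\
I(M_2;Y_4^n)&\le I(M_2;S^n,Y_1^n,Y_3^n,Y_4^n|M_1)\\
&=\sum_t\big[I(M_2;S_t,Y_{3t}|Q_t)+I(M_2;Y_{1t},Y_{4t}|Q_t,S_t,Y_{3t})\big].
\end{align*}
Of the three terms for slot $t$, the first two add up to $I(M_2,Q_t;S_t,Y_{3t})\le2+I(X_t;Y_{3t}|S_t)$. The third is at most $I(X_t;Y_{1t},Y_{4t}|X_{1t},Y_{3t},S_t)$.

{\em 3) The bound $J_3$.} Let $T=(S^n,Y_1^n,Y_2^n)$. Its likelihood given $M=(m_1,m_2)$ is the product of
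\[
\prod_t 1\{s_{1t}=S_{1t}(m_1,y_1^{t-1})\}\;f\big(y_{2t}\,\big|\,X_{1t}(m_1,y_1^{t-1}),s_{2t}\big)
\]
and the same expression with the users exchanged. Here $f$ is the transition density of the link, with respect to Lebesgue measure plus an atom at 0. One factor does not involve $m_2$ and the other does not involve $m_1$, so $M_1$ and $M_2$ are independent given $T$.

Now $X_i^n$ is a function of $(M_i,T)$, and $Z_3^n$, $Z_4^n$ and $(M,T)$ are mutually independent. Hence $(M_1,G_1^n)$ and $(M_2,G_2^n)$ are independent given $T$. As $Y_{3t}=h_{13}X_{1t}+G_{2t}$, it follows that $I(M_2;Y_3^n|M_1,G_1^n,T)=I(M_2;G_2^n|T)$. Therefore
\begin{align*}
I(M_1;Y_3^n)&\le I(M_1;T,G_1^n,Y_3^n)\\
&=I(M_1;T)+I(M;Y_3^n|G_1^n,T)+I(M_1;G_1^n|T)-I(M_2;G_2^n|T).
\end{align*}
When we add the same bound for user 2, the last two terms cancel. Also $I(M_1;T)+I(M_2;T)\le I(M;T)$. The left side in the lemma is thus at most
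\[
I(M;T)+I(M;Y_3^n|G_1^n,T)+I(M;Y_4^n|G_2^n,T).
\]
The first term is at most $\sum_t[2+I(X_t;Y_{1t},Y_{2t}|S_t)]$. The second is at most $\sum_tI(X_t;Y_{3t}|G_{1t},Y_{1t},Y_{2t},S_t)$ by~\eqref{eq:dp}, since $Z_{3t}$ is independent of $(M,T,G_1^n,Y_3^{t-1})$. The third is symmetric.
\end{IEEEproof}

A star will denote the value of a quantity when the transmitting sources send independent $\mathcal{CN}(0,1)$ symbols.

\begin{lem}\label{lem:white}
Let $X$ be a random vector with $\E\|X\|^2=P<\infty$. Let $Z,Z'$ be standard complex Gaussian vectors, with $X,Z,Z'$ independent. If $A=HX+Z\in\mathbb C^d$ for a fixed matrix $H$, and $B$ is a linear function of $(X,Z')$, then
\[
I(X;A|B)\le I^*(X;A|B)+d\log\max(1,P),
\]
where $I^*$ is computed with i.i.d.\ $\mathcal{CN}(0,1)$ entries in $X$.
\end{lem}
\begin{IEEEproof}
Let $LB$ be the conditional mean of $A$ given $B$ for the white Gaussian input. Write $A-LB=NX+\tilde Z$, where $\tilde Z$ is a linear function of $(Z,Z')$, with covariance $\Sigma$. For any input, the Gaussian maximum entropy bound gives
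\[
I(X;A|B)=h(A|B)-h(Z)\le h(A-LB)-h(Z)\le\log\det\big(N\,\E[XX^\dagger]N^\dagger+\Sigma\big).
\]
Equality holds for the white Gaussian input, so $I^*(X;A|B)=\log\det(NN^\dagger+\Sigma)$. In general the eigenvalues of $\E[XX^\dagger]$ are at most $P$. The $d\times d$ matrix above is then at most $\max(1,P)(NN^\dagger+\Sigma)$ in the positive semidefinite order.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Condition on $S_t=s$, and let $P(t,s)=\E[\|X_t\|^2\mid S_t=s]$. The noise in slot $t$ is still standard Gaussian and independent of $X_t$. We can therefore apply Lemma~\ref{lem:white} to each term of $J_k$, after deleting the inputs and outputs that the mode sets to zero. In each $J_k$, an output occurs in the role of $A$ at most once, and in modes A, B and C at most three outputs remain. Since $\log\max(1,P)\le P/(e\ln2)\le2P/3$, we obtain
\begin{equation}\label{eq:star}
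J_k(t,s)\le J_k^*(s)+2P(t,s).
\end{equation}
This also holds in an idle slot, where every term is zero.

The starred values are as follows.
\[
\begin{array}{c|c|c|c}
 & \text{mode A} & \text{mode B} & \text{mode C}\\ \hline
J_1^* & 2\log(1+x) & b_1 & b_1\\
J_2^* & \log(1+x+y)+\log(1+p) & \log(1+x) & b_3\\
J_3^* & 2\log(1+y+p) & b_3 & b_3\\
J_4^* & \log(1+2x+2y+\Delta) & b_4 & b_4
\end{array}
\]
In mode A, the second and third rows use $\mathrm{Var}(X_i|G_i)=1/(1+y)$, and the fourth is the log-determinant of the covariance of $(Y_3,Y_4)$. In modes B and C there is only one input, and the chain rule collapses each $J_k$ to a single term. For example, in mode B we have $G_1=Y_4$ and $G_2=Z_3$, so $J_3=I(X_1;Y_2,Y_3,Y_4)$.

By symmetry, Lemma~\ref{lem:letter} and~\eqref{eq:star} also hold for $J_2$ with the users exchanged, which swaps its B and C entries. Replace $J_2$ by the average of the two versions. Then, for every $k$, $J_k^*$ is at most $a_k$ in mode A and at most $b_k$ in the other three states.

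Put $\lambda=\frac1n\sum_t\Pr(S_t=(1,1))$. The power constraints give $\frac1n\sum_t\E P(t,S_t)\le2$. Lemma~\ref{lem:letter} and~\eqref{eq:star} now yield
\[
\frac1n\big[I(M_1;Y_3^n)+I(M_2;Y_4^n)\big]\le2+\min_ku_k(\lambda)+4\le\Cb+6
\]
for every code. By Fano's inequality, $\Cs\le\Cb+6$.
\end{IEEEproof}

\end{document}
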